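\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Exact convergence rates for optimized quadrature rules\\
with analytic kernels in misspecified settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equal-weight quadrature rule that is rate-optimal in a Sobolev space is known to remain rate-optimal for less smooth integrands. This suggests that one may safely choose a very smooth kernel, such as the Gaussian, and minimize the worst case error. We determine exactly what happens then. For the standard analytic kernels and compactly supported distributions, we prove a converse to the misspecification bounds: at every stationary point of the worst case error, the error for $C^s$ integrands equals, up to constants, an explicit function of the worst case error itself. We then find the rate of the optimal $n$-point equal-weight rule on an arbitrary convex body in $\R^d$. For the uniform distribution it is $n^{-s/(2d)}$ on a cube or any other polytope, it is $n^{-s/(d+1)}$ on a smooth body, and on no convex body is it the minimax rate $n^{-s/d}$. We characterize the doubling distributions for which the minimax rate is attained, and show that optimizing positive weights restores it. As part of the proof, we determine the order of the number of points needed for equal-weight cubature of a given degree on any convex body.
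\end{abstract}

\section{Introduction}

Many computations in statistics and machine learning require the integral of an expensive function $f$ against a known distribution $P$ on $\R^d$. A quadrature rule replaces this integral by a finite sum,
\[
P_nf:=\sum_{i=1}^n w_if(X_i)\ \approx\ Pf:=\int f\,dP .
\]
Kernel quadratures select the points and weights by making the worst case error over the unit ball of a reproducing kernel Hilbert space (RKHS) small. This error is also called the maximum mean discrepancy (MMD). Equal weights $w_i=1/n$ are a common choice, because they are stable and the points can be used like a sample \cite{Chen,Xu}.

The smoothness of $f$ is rarely known, so the RKHS may well fail to contain it. Kanagawa, Sriperumbudur and Fukumizu \cite{KSF16} showed that this need not be harmful. If an equal-weight rule has worst case error $O(n^{-b})$ in the Sobolev space $W_2^r$, then its error is $O(n^{-bs/r})$ for integrands in $C_0^s\cap W_2^s$ with $s\le r$. In particular, the minimax rate $n^{-r/d}$ for smoothness $r$ implies the minimax rate $n^{-s/d}$ for each lower smoothness $s$. Such a rule is called \emph{adaptive}.

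Since every finite $r\ge s$ works, it is natural to dispense with the choice of $r$ and take an analytic kernel. This is also common practice: Gaussian and inverse multiquadric kernels are standard choices for minimizing the MMD. Two questions arise. Are the resulting rules adaptive? And does a bound obtained by transferring the worst case error to a rougher class describe their true error, or only an upper limit?

We answer both questions. The transferred bound is exact for every rule whose points have been optimized, even locally. Adaptivity, on the other hand, fails. On the cube, the best equal-weight rule for the Gaussian kernel converges with exactly \emph{half} of the minimax exponent. The reason is that points of mass $1/n$ cannot resolve the corners. With an analytic kernel, this local obstruction limits the resolution of the optimized rule throughout the domain.

\paragraph{Contributions.}
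Our results cover the Gaussian, sinc, inverse multiquadric and rational quadratic kernels. The rates below are two-sided and lose no logarithmic factors.
\begin{itemize}
\item In Section \ref{sec:stat}, we consider any rule with positive weights whose points are stationary for the worst case error $\eps$. We prove that its error in $C^s$ has exact order $T(\eps)^{-s}$. Here $T(\eps)$ is of order $\log(1/\eps)/\log\log(1/\eps)$ for the Gaussian kernel and $\log(1/\eps)$ for the inverse multiquadric kernel (Theorem \ref{th:law}).
\item In Section \ref{sec:design}, we determine up to constants how many equally weighted points are needed to integrate all polynomials of degree $t$, for a doubling distribution on an arbitrary convex body (Theorem \ref{th:design}).
\item In Section \ref{sec:rates}, we deduce that optimal equal-weight rules have error of exact order $h_n^s$ in $C^s$, where $h_n$ is a geometric quantity that does not depend on the kernel (Theorem \ref{th:rate}). No stationary equal-weight rule has a better rate. For uniform distributions, $h_n$ has order $n^{-1/(2d)}$ on polytopes and $n^{-1/(d+1)}$ on smooth bodies.
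\item As a consequence, we obtain a necessary and sufficient condition on $P$ for adaptivity. It fails for every bounded density and holds for the arcsine distribution. If positive weights are optimized together with the points, adaptivity always holds.
\end{itemize}

Section \ref{sec:prelim} describes the kernels and rules, and Section \ref{sec:setting} formulates the problem. The results are stated in Sections \ref{sec:stat} and \ref{sec:convex} and proved in the appendices.

\paragraph{Related work.}
The bounds of \cite{KSF16} were extended to Bayesian quadrature and Gaussian process means in \cite{KSF20,Wynne}. These are upper bounds for kernels of finite smoothness. Xu, Korba and Slep\v{c}ev \cite{Xu} bound the smallest MMD attainable with equal weights from above. Chen et al.\ \cite{Chen} show that stationary points of the MMD integrate a fixed function \emph{in} the RKHS with error of smaller order than the MMD. We study the same points for functions outside the RKHS. We know of no published converse to the misspecification bounds for analytic kernels on convex domains.

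On an interval, equal-weight rules of minimum norm in spaces of analytic functions go back to Rabinowitz and Richter \cite{RR}. Limiting and related rules were shown to have repeated points in \cite{GY,Sal}. For our kernels we find the extent of this effect: the number of distinct points has order $\sqrt n$.

Bernstein \cite{Ber} found that equal-weight rules of degree $t$ on an interval require order $t^2$ points. The optimal order is also known on spheres \cite{BRV}, and for doubling weights on intervals \cite{GP} and on spheres, balls and simplices \cite{DF}. Theorem \ref{th:design} treats all convex bodies. Its proof combines Kane's path method \cite{Kane}, a metric studied by Dubiner \cite{Dub} and by Dai and Prymak \cite{DP}, and a maximal function as in \cite{Dai}.

The idea of bounding the number of atoms of an optimizer by counting zeros of an analytic function appears in Polyanskiy and Wu \cite{PW}. Sloan and Womersley \cite{SW} showed that sufficiently dense stationary points of a polynomial energy on the sphere form a design. Lemma \ref{lem:holes} follows the principle of Donnelly and Fefferman \cite{DoF} that complex growth controls real zero sets.

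\paragraph{Notation.}
For $s\in\N=\{1,2,\dots\}$, $C^s$ is the Banach space of functions on $\R^d$ with bounded continuous derivatives up to order $s$. We write $\Pi_t$ for the real polynomials of total degree at most $t$, and $\|g\|_A:=\sup_A|g|$. Positive constants $c,C$ may change from line to line. They may depend on $d$, $s$, the kernel, $P$, and the sets $\X$ and $Q$ introduced below, but never on $n$, $t$ or the rule. The relation $a\asymp b$ means $cb\le a\le Cb$.

\section{Optimized kernel quadrature rules}\label{sec:prelim}

Let $\X\subset\R^d$ be a compact set containing the support of $P$. A \emph{convex rule} has points $X_1,\dots,X_n\in\X$, not necessarily distinct, and positive weights with sum one.

\subsection{The worst case error and its gradient}

Let $\cH$ be the RKHS of a smooth translation-invariant kernel $k$. Put
\[
u(x):=\int k(x,y)\,d(P_n-P)(y).
\]
The reproducing property gives
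\begin{equation}\label{eq:wce}
e_n(P;\cH)^2:=\sup_{\|f\|_\cH\le1}|P_nf-Pf|^2=\|u\|_\cH^2=P_nu-Pu .
\end{equation}
Differentiating with respect to one point, with the weights fixed, we obtain
\begin{equation}\label{eq:grad}
\nabla_{X_i}\,e_n(P;\cH)^2=2w_i\nabla u(X_i).
\end{equation}

\subsection{Examples of RKHSs: analytic kernels}

\begin{assumption}\label{as:kernel}
We have $k(x,y)=\int e^{i\xi\cdot(x-y)}\lambda(\xi)\,d\xi$, where $\lambda$ is an even probability density of one of two types:
\begin{itemize}
\item[(E)] $\lambda\ge c$ near the origin, and $\int\exp(|\xi|^\gamma)\lambda(\xi)\,d\xi<\infty$ for some $\gamma>1$;
\item[(S)] $\lambda(\xi)\ge ce^{-C|\xi|}$ for all $\xi$, and $\int e^{a|\xi|}\lambda(\xi)\,d\xi<\infty$ for some $a>0$.
\end{itemize}
\end{assumption}

Kernels of type (E) are entire. They include Gaussian kernels with arbitrary length scales, their finite mixtures, and the sinc kernel. Kernels of type (S) are analytic in a strip. They include $(1+|x-y|^2/\ell^2)^{-\beta}$ for all $\beta,\ell>0$. For $0<\eps\le2$ we define
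\begin{equation}\label{eq:T}
L(\eps):=\log\frac{100}{\eps},\qquad
T(\eps):=\begin{cases}L(\eps)/\log L(\eps)&\text{for type (E)},\\ L(\eps)&\text{for type (S)}.\end{cases}
\end{equation}
The number $100$ only ensures that $L>e$, so that $T$ increases with $L$.

\subsection{Examples of optimized rules}

An \emph{optimal equal-weight rule} minimizes \eqref{eq:wce} over $\X^n$ with $w_i=1/n$. An \emph{optimal convex rule} minimizes it over all convex rules with at most $n$ points. Both exist by compactness. The problem is not convex, and gradient methods generally find only stationary points \cite{Chen}. By \eqref{eq:grad}, all these rules satisfy $\nabla u(X_i)=0$ whenever $X_i$ is interior to $\X$.

\section{Setting and objective of the analysis}\label{sec:setting}

\begin{assumption}\label{as:P}
There is a closed axis-parallel cube $Q$ in the interior of $\X$ such that $P(A)\ge c\vol(A)$ for all Borel sets $A\subset Q$.
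\end{assumption}

We call a convex rule \emph{stationary} if $\nabla u(X_i)=0$ for every $X_i\in Q$. Nothing is required of the other points. Under Assumptions \ref{as:kernel} and \ref{as:P}, every convex rule has $0<e_n(P;\cH)\le2$. Our objective is the exact order of the misspecified error
\[
e_n(P;C^s):=\sup_{\|f\|_{C^s}\le1}|P_nf-Pf| .
\]
For $s=1$ this is equivalent to the $1$-Wasserstein distance between $P_n$ and $P$. Every $n$-point rule has $e_n(P;C^s)\ge cn^{-s/d}$; see \eqref{eq:trivial}. We call a sequence of rules \emph{adaptive} if it attains this order for every $s$.

All our lower bounds for $e_n(P;C^s)$ use smooth integrands supported in $Q$. The rates are therefore the same for the class $C_0^s\cap W_2^s$ of \cite{KSF16}. They do not improve if the integrand vanishes near the boundary of the domain.

\section{Analysis 1: General distributions with stationary points}\label{sec:stat}

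The first result shows that, for a stationary rule, the worst case error in $\cH$ determines the error in every class $C^s$.

\begin{theorem}\label{th:law}
Suppose that Assumptions \ref{as:kernel} and \ref{as:P} hold, and let $s\in\N$. Consider a convex rule and put $\eps:=e_n(P;\cH)$.
\begin{itemize}
\item[(i)] We always have $e_n(P;C^s)\le C\,T(\eps)^{-s}$.
\item[(ii)] If the rule is stationary, then
\begin{equation}\label{eq:law}
e_n(P;C^s)\asymp T(\eps)^{-s}.
\end{equation}
For a suitable constant $C_0$, it is enough that $|\nabla u(X_i)|\le(\eps/100)^{C_0}$ for all $X_i\in Q$.
\item[(iii)] Let $d=1$, let $\X$ be an interval, and suppose that $u'(X_i)=0$ at all points $X_i$ interior to $\X$. Then the number of distinct points is $\asymp T(\eps)$.
\end{itemize}
\end{theorem}

\begin{remark}
(a) Part (i) is the band-limited approximation argument of \cite{KSF16}, with an extrapolation step for type (E). The main point is the converse (ii).

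(b) Neither $n$ nor the weights enter the constants in \eqref{eq:law}. Thus the value of the objective at a stationary point is a two-sided estimate of the misspecified error.

(c) In the setting of (iii), a rule with $m$ distinct points has error $\asymp m^{-s}$. In one dimension, optimization can therefore lose accuracy relative to the budget $n$ only by merging points.
\end{remark}

\section{Analysis 2: Convex domains with equal weights}\label{sec:convex}

To turn \eqref{eq:law} into a rate in $n$, we need the smallest worst case error attainable with equal weights. It is governed by the places where $P$ has the least mass, as seen by polynomials.

\subsection{Assumption on the distribution}

Let the support $\Omega$ of $P$ be a convex body, that is, a compact convex set with nonempty interior. For a unit vector $\omega$, let $\ell_\omega(x):=\max_{y\in\Omega}\omega\cdot(y-x)$. For $x\in\Omega$ this is the distance to a supporting hyperplane. Following \cite{Dub,DP}, define
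\[
\rho(x,y):=\max_{|\omega|=1}\Big|\sqrt{\ell_\omega(x)}-\sqrt{\ell_\omega(y)}\Big|,\qquad
B(x,h):=\{y\in\Omega:\rho(x,y)\le h\}.
\]
Then $\rho$ is a metric on $\Omega$ with $c|x-y|\le\rho(x,y)\le|x-y|^{1/2}$. On an interval, $B(x,h)$ has length of order $h$ in the middle and $h^2$ at the ends.

\begin{assumption}\label{as:doubling}
The support $\Omega$ of $P$ is a convex body, and there is a constant $C_P$ such that $P(B(x,2h))\le C_PP(B(x,h))$ for all $x\in\Omega$ and $h>0$.
\end{assumption}

This holds on every convex body if $P$ has a density bounded above and away from zero; see Corollary \ref{cor}. Define
\[
V(h):=\inf_{x\in\Omega}P(B(x,h)),\qquad h_n:=\inf\{h>0:V(h)\ge1/n\}.
\]
Thus $h_n$ is the scale above which every ball carries at least the mass of one point.

\subsection{Result: Equal-weight rules with polynomial exactness}\label{sec:design}

\begin{theorem}\label{th:design}
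Suppose that Assumption \ref{as:doubling} holds, and let $n,t\in\N$.
\begin{itemize}
\item[(i)] If $nV(1/t)>C$, there is an equal-weight rule with $n$ points in $\Omega$ that is exact on $\Pi_t$.
\item[(ii)] If $nV(1/t)<c$, then for every equal-weight rule with $n$ points in $\R^d$ there is a monomial $x^\alpha$ with $|\alpha|\le Ct$ and $|P_nx^\alpha-Px^\alpha|\ge e^{-Ct}$.
\end{itemize}
In particular, the least size of an equal-weight rule that is exact on $\Pi_t$ is $\asymp1/V(1/t)$.
\end{theorem}

\subsection{Result: Convergence rates of optimal rules}\label{sec:rates}

Combining the two theorems gives our main result.

\begin{theorem}\label{th:rate}
Suppose that Assumptions \ref{as:kernel}--\ref{as:doubling} hold. Let $s\in\N$, and let $n$ be sufficiently large.
\begin{itemize}
\item[(i)] Every optimal equal-weight rule satisfies
\[
e_n(P;C^s)\asymp h_n^s,\qquad
\log\frac1{e_n(P;\cH)}\asymp\begin{cases}h_n^{-1}\log(1/h_n)&\text{for type (E)},\\ h_n^{-1}&\text{for type (S)}.\end{cases}
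\]
These rules are adaptive if and only if $V(h)\ge ch^d$ for $0<h\le1$.
\item[(ii)] Every stationary equal-weight rule satisfies $e_n(P;C^s)\ge ch_n^s$.
\item[(iii)] Every optimal convex rule satisfies $e_n(P;C^s)\asymp n^{-s/d}$. This part does not need Assumption \ref{as:doubling}.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:rate}
(a) The loss is not caused by restricting the points to $\X$. For large $n$, equal-weight minimizers over all of $(\R^d)^n$ exist and satisfy (i); see Appendix \ref{app:cor}.

(b) Suppose only that $\lambda\ge c$ near the origin and that $\lambda$ has a finite exponential moment. Each step of the proofs uses either the lower bound on $\lambda$ or its moment condition, never both. Taking the weaker version of each step shows that optimal equal-weight rules satisfy
\[
c\,\big(h_n/\log(1/h_n)\big)^s\le e_n(P;C^s)\le C\,\big(h_n\log(1/h_n)\big)^s .
\]
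So the exponent is the same for all such analytic kernels.
\end{remark}

\paragraph{Examples with bounded densities.}
The scale $h_n$ is explicit for the usual domains.

\begin{corollary}\label{cor}
Let $P$ have a density that is bounded above and away from zero on a convex body $\Omega\subset\X$, and zero elsewhere. Then Assumptions \ref{as:P} and \ref{as:doubling} hold. Under Assumption \ref{as:kernel}, optimal equal-weight rules satisfy, for large $n$,
\[
cn^{-s/(d+1)}\le e_n(P;C^s)\le Cn^{-s/(2d)} .
\]
The exact order is $n^{-s/(2d)}$ if $\Omega$ is a polytope, and $n^{-s/(d+1)}$ if $\Omega$ has $C^2$ boundary. If $\X=\Omega$ is an interval, these rules have $\asymp\sqrt n$ distinct points.
\end{corollary}

Consider the uniform distribution on the cube. For the Mat\'ern kernel of any integer order $r>d/2$, copying a fixed equal-weight rule of degree $r-1$ onto a grid of subcubes gives error $O(n^{-r/d})$ in $W_2^r$. Along these values of $n$, the optimal equal-weight rule for that kernel therefore has the rate $n^{-s/d}$ for $s\le r$, by \cite[Theorem 2]{KSF16}. For the Gaussian kernel, the optimal equal-weight rule has the very small worst case error $\exp(-\Theta(n^{1/(2d)}\log n))$, but its rate in $C^s$ is only $n^{-s/(2d)}$. If $s<d$, the uniform boundedness principle gives a fixed $f\in C^s$ for which its error is not $O(n^{-1/2})$. For this integrand it does not even attain the Monte Carlo rate.

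\paragraph{An example with adaptivity.}
Let $P$ be the product arcsine distribution on $[-1,1]^d$, that is, the law of $(\cos\theta_1,\dots,\cos\theta_d)$ with $\theta$ uniform on $[0,\pi]^d$. Here $\sqrt{\ell_\omega}$ is the Euclidean norm of a vector with entries $\sqrt{2|\omega_j|}\sin(\theta_j/2)$ or $\sqrt{2|\omega_j|}\cos(\theta_j/2)$, according to the sign of $\omega_j$. Hence $\rho\le C|\theta-\theta'|$, and the directions $\omega=\pm e_j$ give the reverse inequality. Thus $P(B(x,h))\asymp h^d$ for $h\le1$, and optimal equal-weight rules are adaptive.

\section{Conclusions}

For optimized rules with analytic kernels, the bound that transfers the worst case error to rougher integrands is an equivalence. With equal weights, the resulting rate is set by the thinnest part of the distribution, and on a polytope half of the exponent is lost. Optimizing positive weights removes the loss.

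The results are asymptotic, with constants that depend on the dimension and the length scale of the kernel. The lower bounds need stationarity to high accuracy, so they do not apply to greedy constructions or to gradient methods that are stopped early. For $d\ge2$ we have not determined the number of distinct points of an optimal rule.

\appendix

\paragraph{Notation.}
The assumptions are invariant under translations and dilations, so we take $Q=[-q,q]^d$ and $\X\subset[-1,1]^d$. Fix $\delta\in(0,1]$ with $\lambda\ge c$ on $[-\delta,\delta]^d$. For a convex rule, write $\nu:=P_n-P$, $\eps:=e_n(P;\cH)$, $L:=L(\eps)$, $T:=T(\eps)$, and
\[
D(z):=\int e^{-iz\cdot y}\,d\nu(y),\qquad S(r):=\|D\|_{[-r,r]^d}.
\]
For an entire function $G\not\equiv0$, let $M_G(r):=\max\{|G(z)|:|z_1|,\dots,|z_d|\le r\}$. By Hadamard's three circles theorem on complex lines through the origin, $\log M_G(r)$ is convex in $\log r$. We have
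\begin{equation}\label{eq:fourier}
\eps^2=\int|D|^2\lambda\,d\xi,\qquad u(x)=\int e^{ix\cdot\xi}D(\xi)\lambda(\xi)\,d\xi,\qquad M_D(r)\le2e^{dr}.
\end{equation}
On $\R^d$ we have $|D|\le2$ and $|\nabla D|\le2\sqrt d$. So for $r\ge\delta$, $|D|\ge S(r)/2$ on a subset of $[-r,r]^d$ of volume at least $cS(r)^d$. This gives
\begin{equation}\label{eq:S}
\eps^2\ge c\,S(r)^{d+2}\inf_{[-r,r]^d}\lambda\qquad(r\ge\delta).
\end{equation}

\section{Proof of Theorem \ref{th:law}}

\subsection{Growth and zeros of analytic functions}

\begin{lemma}\label{lem:prop}
Let $U\subset\mathbb C$ be bounded, open and convex. Let $K\subset U$ be compact, and let $I\subset U$ be a compact real interval of positive length. There is $\theta\in(0,1)$, unchanged by a common dilation of $U,K,I$, such that every bounded holomorphic $G$ on $U^d$ satisfies
\[
\|G\|_{K^d}\le\|G\|_{I^d}^{\theta}\,\|G\|_{U^d}^{1-\theta}.
\]
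\end{lemma}

\begin{proof}
Normalize $\|G\|_{U^d}=1$. The harmonic measure of $I$ in $U\setminus I$, extended by $1$ on $I$, is at least some $\theta_1\in(0,1)$ on $K$. The two-constants theorem in the $j$th variable gives $\|G\|_{K^j\times I^{d-j}}\le\|G\|_{K^{j-1}\times I^{d-j+1}}^{\theta_1}$. Take $\theta=\theta_1^d$.
\end{proof}

We use two published facts about a nonzero polynomial $p\in\Pi_J$, $J\ge1$. The Remez inequality of Brudnyi and Ganzburg \cite{BG} implies that, for $0<\sigma<1$ and measurable $E\subset Q$,
\begin{equation}\label{eq:remez}
\vol(E)\ge(1-\sigma^d)\vol(Q)\quad\Longrightarrow\quad\|p\|_Q\le\Big(\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\Big)^J\|p\|_E .
\end{equation}
By Wongkew's theorem \cite{Won}, the points of $Q$ within distance $r$ of the real zero set of $p$ form a set of volume at most $CJr$. Call the division of $Q$ into $m^d$ congruent closed cubes the \emph{$m$-grid}. It follows that the zero set of $p$ meets at most $CJm^{d-1}$ cubes of the $m$-grid.

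\begin{lemma}\label{lem:holes}
Fix an open set $U\subset\mathbb C$ containing $[-q,q]$. Let $G$ be holomorphic on $U^d$ and real on $Q$, with $\|G\|_Q>0$ and $\|G\|_{U^d}\le e^N\|G\|_Q$ for some $N\ge1$. Then there is $m\le CN$ such that $|G|\ge e^{-CN}\|G\|_Q$ throughout at least $cm^d$ cubes of the $m$-grid.
\end{lemma}

\begin{proof}
Normalize $\|G\|_Q=1$. The set $U$ contains a closed Bernstein ellipse for $[-q,q]$, with some parameter $R>1$. The tensor Chebyshev coefficient of $G$ with index $\alpha$ is therefore at most $2^de^NR^{-|\alpha|}$ in modulus. Truncation gives $p\in\Pi_J$ with $\|G-p\|_Q\le Ce^{N-4bJ}$, where $b>0$ is a constant. Choose $J=\lceil C_1N\rceil$ with $C_1$ so large that
\[
\|G-p\|_Q\le e^{-3bJ},\qquad e^{-bJ}\le1/4 .
\]
Then $\|p\|_Q\ge1/2$. Put $\eta:=e^{-2bJ}$ and $E:=\{x\in Q:|p(x)|\le\eta\}$. Fix $\sigma\in(0,1)$ with $(1+\sqrt\sigma)/(1-\sqrt\sigma)\le e^b$. If $\vol(E)\ge(1-\sigma^d)\vol(Q)$, then \eqref{eq:remez} gives $\|p\|_Q\le e^{bJ}\eta\le1/4$, a contradiction. Hence $Q\setminus E$ meets at least $\sigma^dm^d$ cubes of the $m$-grid, for every $m$.

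The zero set of the nonzero polynomial $p^2-\eta^2$ meets at most $CJm^{d-1}$ cubes. This is at most $\sigma^dm^d/2$ for $m=\lceil C_2J\rceil$ with $C_2$ large. By connectedness, $|p|>\eta$ throughout each of the remaining cubes that meet $Q\setminus E$. On these cubes $|G|\ge\eta-e^{-3bJ}\ge\eta/2$.
\end{proof}

Empty cubes give lower bounds in the usual way. Suppose that at least $cm^d$ cubes of the $m$-grid have no point $X_i$ in their interior. Place in each of them a rescaled copy of a fixed smooth nonnegative bump, of height $c'm^{-s}$. The sum $f$ satisfies $\|f\|_{C^s}\le1$ and $P_nf=0$, so Assumption \ref{as:P} gives
\begin{equation}\label{eq:bump}
e_n(P;C^s)\ge Pf\ge cm^{-s}.
\end{equation}
If the rule has $n'$ distinct points, we may take $m=\lceil(2n')^{1/d}\rceil$. Thus
\begin{equation}\label{eq:trivial}
e_n(P;C^s)\ge c\,(n')^{-s/d}.
\end{equation}

\subsection{Proof of Theorem \ref{th:law}}

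\begin{proof}
(i) Since $e_n(P;C^s)\le2$, we may assume that $L$ is large. We claim that, for a small constant $c_1\le1$,
\begin{equation}\label{eq:small}
S(r)\le Ce^{-cr}\qquad\text{with }r:=c_1T .
\end{equation}
For type (S), we have $\lambda\ge ce^{-L}$ on $[-r,r]^d$ if $c_1$ is small. Then \eqref{eq:S} gives $S(r)^{d+2}\le Ce^{-L}$, as required.

For type (E), \eqref{eq:S} gives $S(\delta)\le Ce^{-cL}$. Apply Lemma \ref{lem:prop} with $I=[-\delta,\delta]$ and the discs of radii $\delta$ and $2\delta$. This yields $M_D(\delta)\le Ce^{-cL}$. Convexity at the radii $\delta<r<er$ now gives
\[
\log M_D(r)\le\frac{\log M_D(\delta)}{\log(er/\delta)}+\log2+edr\le-\frac{cL}{\log L}+C+edr,
\]
where $c$ does not depend on $c_1$. For small $c_1$ this proves \eqref{eq:small}.

Let $\|f\|_{C^s}\le1$. After multiplication by a fixed smooth cutoff equal to $1$ on $[-1,1]^d$, we may assume $\|f\|_{C^s}+\|f\|_{L_1}\le C$. Let $\psi$ be a Schwartz function whose Fourier transform is supported in $[-1,1]^d$ and equals $1$ near the origin. Put $f_r:=f*r^d\psi(r\,\cdot)$. All moments of $\psi$ of positive order vanish, so Taylor's formula gives $\|f-f_r\|_{\R^d}\le Cr^{-s}$. Fourier inversion gives $|\nu f_r|\le Cr^dS(r)$. Hence $|\nu f|\le Cr^{-s}$.

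(ii) By \eqref{eq:wce}, the oscillation of $u$ on $[-1,1]^d$ is at least $\eps^2$. So one of the partial derivatives $G:=\partial_ju$ satisfies
\begin{equation}\label{eq:Glow}
\|G\|_{[-1,1]^d}\ge\eps^2/(2d)\ge e^{-CL}.
\end{equation}
We claim that, for a fixed bounded convex open set $U\supset[-1,1]$,
\begin{equation}\label{eq:doubling}
\|G\|_{U^d}\le e^{CT}\|G\|_Q .
\end{equation}

For type (S), let $U:=\{|\operatorname{Re}z|<2,\ |\operatorname{Im}z|<a/(2\sqrt d)\}$. By \eqref{eq:fourier}, $G$ is holomorphic on $U^d$ with $|G|\le C$. Lemma \ref{lem:prop}, with $K=[-1,1]$ and $I=[-q,q]$, and \eqref{eq:Glow} give $\|G\|_Q\ge e^{-CL}$. This proves \eqref{eq:doubling}.

For type (E), let $\gamma':=\gamma/(\gamma-1)$. By \eqref{eq:fourier} and Young's inequality, $G$ is entire and $M_G(R)\le\exp(CR^{\gamma'})$ for $R\ge1$. Take $R:=4L^{1/\gamma'}$. Convexity and \eqref{eq:Glow} give
\[
\log\frac{M_G(2)}{M_G(1)}\le\frac{\log2}{\log R}\,\log\frac{M_G(R)}{M_G(1)}\le\frac{CL}{\log L}=CT .
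\]
Let $U$ be the open disc of radius $2$, $K$ the closed unit disc and $I=[-q,q]$. Lemma \ref{lem:prop} reads $M_G(1)/M_G(2)\le(\|G\|_Q/M_G(2))^\theta$, and \eqref{eq:doubling} follows.

In both cases $\|G\|_Q\ge e^{-CL}$, by \eqref{eq:Glow}, \eqref{eq:doubling} and $T\le L$. Lemma \ref{lem:holes} now provides $m\le CT$ and at least $cm^d$ cubes of the $m$-grid on which $|\nabla u|\ge e^{-C_3L}$. Take $C_0>C_3$. Since $(\eps/100)^{C_0}=e^{-C_0L}$, none of these cubes contains a point $X_i$. Then \eqref{eq:bump} gives $e_n(P;C^s)\ge cT^{-s}$. The upper bound is (i).

(iii) By (i) and \eqref{eq:trivial}, there are at least $cT$ distinct points. Conversely, all but two of them are zeros of $G=u'$ in $[-1,1]$. Let $x_0$ maximize $|G|$ on $Q$, and let $g_U$ be the Green function of $U$. Jensen's inequality for the zeros $z$ of $G$ and \eqref{eq:doubling} give
\[
\sum_zg_U(x_0,z)\le\log\frac{\|G\|_U}{|G(x_0)|}\le CT .
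\]
Since $g_U\ge c$ on $[-1,1]^2$, there are at most $CT$ such zeros.
\end{proof}

\section{Proof of Theorem \ref{th:design}}

In this appendix we only use the normalization $[-q,q]^d\subset\Omega\subset[-1,1]^d$. Thus $\ell_\omega(0)\ge q$, and $0\le\ell_\omega\le2\sqrt d$ on $\Omega$. We write $\Var_{[x,y]}g$ for the total variation of $g$ along the segment from $x$ to $y$.

\subsection{Polynomials on convex bodies}

The following properties of $\rho$ are essentially due to \cite{Dub,DP}. We give a short proof of the versions that we need.

\begin{lemma}\label{lem:geom}
Let $x,y\in\Omega$ and $t\in\N$.
\begin{itemize}
\item[(a)] For $0\le\sigma\le1$ we have $\rho(x,x+\sigma(y-x))\le\sqrt\sigma\,\rho(x,y)$. Consequently, $\vol B(x,\sqrt\sigma h)\ge\sigma^d\vol B(x,h)$.
\item[(b)] Every $g\in\Pi_t$ satisfies $\Var_{[x,y]}g\le Ct\rho(x,y)\|g\|_\Omega$.
\item[(c)] There is a polynomial $\phi$ of degree at most $Ct$ such that $\phi(x)=1$ and, on $\Omega$, $0\le\phi\le\min\{1,\,C/(1+t\rho(x,\cdot))\}$.
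\end{itemize}
\end{lemma}

\begin{proof}
Put $z:=x+\sigma(y-x)$. For a fixed $\omega$, let $a_x,a_y,a_z$ be the values of $\sqrt{\ell_\omega}$ at $x,y,z$. Then $a_z^2=(1-\sigma)a_x^2+\sigma a_y^2$.

(a) We have $|a_z-a_x|(a_z+a_x)=\sigma|a_y-a_x|(a_y+a_x)$ and $a_z+a_x\ge\sqrt\sigma(a_y+a_x)$. This proves the first claim. The second follows by applying the homothety with center $x$ and ratio $\sigma$.

(b) Suppose that $v\in\R^d$ satisfies $|\omega\cdot v|\le\sqrt{q\ell_\omega(z)}$ for all $\omega$. The parabola $\pi(\tau):=(1-\tau^2/2)z+\tau v$, $|\tau|\le1$, lies in $\Omega$, because
\[
\ell_\omega(\pi(\tau))\ge\tfrac12\ell_\omega(z)+\tfrac12q\tau^2-|\tau|\sqrt{q\ell_\omega(z)}\ge0 .
\]
Bernstein's inequality for $g\circ\pi$ at $\tau=0$ gives $|v\cdot\nabla g(z)|\le2t\|g\|_\Omega$. For $0<\sigma<1$ and every $\omega$,
\[
|\omega\cdot(y-x)|=|a_y^2-a_x^2|\le\rho(x,y)(a_x+a_y)\le\rho(x,y)\big((1-\sigma)^{-1/2}+\sigma^{-1/2}\big)a_z .
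\]
Therefore $|(y-x)\cdot\nabla g(z)|\le2q^{-1/2}t\rho(x,y)\big((1-\sigma)^{-1/2}+\sigma^{-1/2}\big)\|g\|_\Omega$. Integrate over $\sigma$.

(c) Fix $\omega$ and $K\in\N$. Write $\ell_\omega(y)=2\sqrt d\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and let $\theta_0$ correspond to $x$. Then $\cos\theta$ is affine in $y$. With $F(\theta):=\big(\sin(K\theta/2)/(K\sin(\theta/2))\big)^2$, put
\[
\phi_{\omega,K}(y):=1-\big(1-F(\theta-\theta_0)\big)\big(1-F(\theta+\theta_0)\big).
\]
This is an even trigonometric polynomial in $\theta$, hence a polynomial in $y$, of degree at most $2K$. It takes values in $[0,1]$ on $\Omega$ and equals $1$ at $x$. Since $|\sin((\theta\pm\theta_0)/2)|\ge\frac2\pi|\sin(\theta/2)-\sin(\theta_0/2)|$,
\begin{equation}\label{eq:fejer}
\phi_{\omega,K}(y)\le CK^{-2}\Big|\sqrt{\ell_\omega(y)}-\sqrt{\ell_\omega(x)}\Big|^{-2}.
\end{equation}

For $j\ge0$ let $A_j:=\{y\in\Omega:2^j\le t\rho(x,y)<2^{j+1}\}$. This set is empty unless $2^j\le Ct$. Choose a maximal $2^{j-1}/t$-separated subset $Y_j$ of $A_j$. By the volume bound in (a), it has at most $C$ elements. For $y'\in Y_j$, let $\omega(y')$ attain the maximum defining $\rho(x,y')$. Put $K_j:=\lceil t2^{-j/2}\rceil$ and
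\[
\phi:=\prod_j\prod_{y'\in Y_j}\phi_{\omega(y'),K_j}.
\]
The degree of $\phi$ is at most $C\sum_{2^j\le Ct}K_j\le Ct$. Each $y\in A_j$ lies within $2^{j-1}/t$ of some $y'\in Y_j$. For $\omega=\omega(y')$, the difference in \eqref{eq:fejer} is then at least $2^{j-1}/t$. So $\phi(y)\le C2^{-j}$.
\end{proof}

Fix an even integer $\kappa$ with $2^\kappa\ge2C_P$. Iterating Assumption \ref{as:doubling} and summing over dyadic annuli gives
\begin{equation}\label{eq:int}
V(1/t)\ge ct^{-\kappa},\qquad\int\frac{dP(y)}{(1+t\rho(x,y))^{\kappa}}\le CP(B(x,1/t)).
\end{equation}
Put $N_x:=\phi^\kappa$, with $\phi$ as in Lemma \ref{lem:geom}(c). This polynomial has degree at most $Ct$ and is nonnegative on $\R^d$. By Lemma \ref{lem:geom}(b) and (c), there is a constant $c_2\le1$ such that
\begin{equation}\label{eq:needle}
N_x\le\min\{1,\,C(1+t\rho(x,\cdot))^{-\kappa}\}\ \text{ on }\Omega,\qquad N_x\ge\tfrac12\ \text{ on }B(x,c_2/t).
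\end{equation}
For $g\in\Pi_t$ define
\[
g^*(x):=\max_{y\in\Omega}\,|g(y)|\,(1+t\rho(x,y))^{-\kappa}.
\]
The triangle inequality gives
\begin{equation}\label{eq:slow}
g^*(y)\le(1+t\rho(x,y))^\kappa g^*(x).
\end{equation}

\begin{lemma}\label{lem:max}
Let $g\in\Pi_t$.
\begin{itemize}
\item[(a)] If $t\rho(x,y)\le c_2$, then $\Var_{[x,y]}g\le Ct\rho(x,y)g^*(x)$.
\item[(b)] We have $Pg^*\le CP|g|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\|gN_x\|_\Omega\le Cg^*(x)$. By Lemma \ref{lem:geom}(a), the segment $[x,y]$ lies in $B(x,c_2/t)$, so $N_x\ge1/2$ on it. Writing $g=(gN_x)/N_x$, we find
\[
\Var_{[x,y]}g\le2\Var_{[x,y]}(gN_x)+4\|gN_x\|_\Omega\Var_{[x,y]}N_x .
\]
Apply Lemma \ref{lem:geom}(b) to both terms.

(b) Fix $x$, and let $y$ attain the maximum defining $g^*(x)$. By \eqref{eq:slow}, $g^*(y)\le|g(y)|$. By (a), $|g|\ge|g(y)|/2$ on $B':=B(y,c_3/t)$ for a constant $c_3\le c_2$. For $z\in B'$ we have $1+t\rho(x,z)\le2(1+t\rho(x,y))$ and $P(B(z,1/t))\le CP(B')$. Averaging over $B'$ gives
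\[
g^*(x)\le C\int\frac{|g(z)|}{(1+t\rho(x,z))^\kappa}\,\frac{dP(z)}{P(B(z,1/t))}.
\]
Integrate in $x$ and use \eqref{eq:int}.
\end{proof}

\subsection{Proof of Theorem \ref{th:design}}

\begin{proof}
(i) Let $W:=\{f\in\Pi_t:Pf=0\}$, with the inner product of $L_2(P)$. We first construct a polygonal path $\Gamma:[0,1]\to\Omega$ such that every nonzero $f\in W$ satisfies
\begin{equation}\label{eq:path}
\max(f\circ\Gamma)>0,\qquad\Var(f\circ\Gamma)\le\Lambda\max(f\circ\Gamma),\qquad\Lambda:=\frac{C}{V(1/t)}.
\end{equation}

Let $0<\eta\le c_2/2$. Choose a maximal set $\{y_j\}\subset\Omega$ with mutual $\rho$-distances greater than $\eta/t$. It is finite by compactness. Let $\{Z_j\}$ be the corresponding Voronoi partition, with ties broken by index. Then $B(y_j,\eta/(2t))\subset Z_j\subset B(y_j,\eta/t)$. For $g\in\Pi_t$, \eqref{eq:slow} and Lemma \ref{lem:max}(b) give
\begin{equation}\label{eq:net}
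\sum_jP(Z_j)g^*(y_j)\le2^\kappa Pg^*\le CP|g|,
\end{equation}
with $C$ independent of $\eta$. By Lemma \ref{lem:max}(a), we can thus fix a constant $\eta$ such that
\[
\sum_j\int_{Z_j}|g-g(y_j)|\,dP\le\tfrac14P|g|\qquad(g\in\Pi_t).
\]
If $g(y_j)\ge0$ for all $j$, it follows that
\[
P|g|\le\sum_jP(Z_j)g(y_j)+\tfrac14P|g|\le Pg+\tfrac12P|g|,
\]
so $P|g|\le2Pg$. Given a nonzero $f\in W$, apply this to $g:=A-f$, where $A:=\max_jf(y_j)$. Since $g$ is not constant and $Pg=A$, we obtain $0<P|g|\le2A$.

Join $y_i$ and $y_j$ when $\rho(y_i,y_j)\le2\eta/t$. This graph is connected, because the closed balls $B(y_j,\eta/t)$ cover the connected set $\Omega$. Take a rooted spanning tree, and let $\Gamma$ traverse each of its edges twice along straight segments. Apply Lemma \ref{lem:max}(a) to each edge, with $x$ the endpoint farther from the root. Each vertex is used at most once, so \eqref{eq:net} gives
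\[
\Var(f\circ\Gamma)=\Var(g\circ\Gamma)\le C\sum_jg^*(y_j)\le\frac{CP|g|}{\min_jP(Z_j)}\le\frac{CA}{V(1/t)}.
\]
Since $\max(f\circ\Gamma)\ge A>0$, this proves \eqref{eq:path}.

The passage from such a path to a rule is Kane's method \cite{Kane}; we include a proof. For $f\in W$ and $\beta>0$, let $\mu_{f,\beta}$ be the probability measure on $[0,1]$ with density proportional to $\exp(\beta f\circ\Gamma)$. As $\beta\to\infty$, $\int f\circ\Gamma\,d\mu_{f,\beta}$ increases to $\max(f\circ\Gamma)$. Both quantities are continuous in $f$. By Dini's theorem we can fix $\beta$ such that
\[
\int f\circ\Gamma\,d\mu_{f,\beta}\ge\tfrac12\max(f\circ\Gamma)\qquad\text{on the unit sphere of }W .
\]
Let $\tau_i(f)$ be the quantile of $\mu_{f,\beta}$ at level $(i-\frac12)/n$, and put $X_i(f):=\Gamma(\tau_i(f))$. These points depend continuously on $f\in W$, because the density is positive. The empirical distribution function of the $\tau_i(f)$ differs from that of $\mu_{f,\beta}$ by at most $1/(2n)$. For $n>\Lambda$ and $f$ on the unit sphere, integration by parts and \eqref{eq:path} give
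\[
\frac1n\sum_{i=1}^nf(X_i(f))\ge\tfrac12\max(f\circ\Gamma)-\frac{\Var(f\circ\Gamma)}{2n}>0 .
\]
Define a continuous map $\Psi:W\to W$ by $\langle\Psi(f),p\rangle=n^{-1}\sum_ip(X_i(f))$ for $p\in W$. Then $\langle\Psi(f),f\rangle>0$ on the unit sphere. By Brouwer's theorem, $\Psi$ has a zero $f_0$. The points $X_i(f_0)$ give an equal-weight rule that is exact on $W$, hence on $\Pi_t$.

(ii) This is a quantitative form of Bernstein's obstruction \cite{Ber}. Suppose that $nV(1/t)<c_4$. Choose $x$ with $v:=P(B(x,1/t))<c_4/n$, and put $g:=N_x$. By \eqref{eq:int}, \eqref{eq:needle} and Assumption \ref{as:doubling},
\[
Pg\le C_5v,\qquad Pg^2\ge c_5v .
\]
Since $g\ge0$ and the weights are equal, $P_ng^2\le n(P_ng)^2$. Either $|P_ng-Pg|\ge v$, or
\[
P_ng^2\le n(C_5+1)^2v^2\le c_4(C_5+1)^2v\le c_5v/2,
\]
provided that $c_4$ is small. By \eqref{eq:int}, one of $g$ and $g^2$ therefore has integration error at least $cv\ge ct^{-\kappa}$. Both have degree at most $Ct$ and are bounded by $1$ on $[-q,q]^d$. Expansion in Chebyshev polynomials shows that the moduli of their monomial coefficients sum to at most $e^{Ct}$. This proves (ii).

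The last assertion of the theorem follows from (i), (ii) and $V(2h)\le C_PV(h)$.
\end{proof}

\section{Proof of Theorem \ref{th:rate}}

The next lemma identifies $T$ as an approximate degree of exactness.

\begin{lemma}\label{lem:degree}
Consider a convex rule and $t\in\N$.
\begin{itemize}
\item[(a)] If the rule is exact on $\Pi_t$, then $T\ge ct$.
\item[(b)] If $|\nu(x^\alpha)|\ge e^{-C_6t}$ for some $|\alpha|\le C_6t$, then $T\le Ct$, with $C$ depending on $C_6$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $t$ is large. Taylor's formula gives $|D(\xi)|\le2\min\{1,(e\sqrt d|\xi|/t)^t\}$ for real $\xi$. For type (S), split the integral for $\eps^2$ in \eqref{eq:fourier} at $|\xi|=t/(e^2\sqrt d)$. This gives $\eps^2\le Ce^{-ct}$. For type (E), split it at $|\xi|=t^b$, where $1/\gamma<b<1$. This gives
\[
\eps^2\le4\big(e\sqrt d\,t^{b-1}\big)^{2t}+C\exp(-t^{b\gamma})\le Ce^{-ct\log t}.
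\]
In both cases $T\ge ct$ by \eqref{eq:T}.

(b) We have $|\partial^\alpha D(0)|=|\nu(x^\alpha)|$ and $\alpha!\le(C_6t)^{|\alpha|}$. Cauchy's estimate and \eqref{eq:fourier} give
\[
M_D(t)\ge|\nu(x^\alpha)|\,t^{|\alpha|}/\alpha!\ge e^{-Ct},\qquad M_D(2t)\le e^{Ct}.
\]
For type (S), Lemma \ref{lem:prop} with $I=[-t,t]$ and the discs of radii $t$ and $2t$ gives $S(t)\ge e^{-Ct}$. Then $\eps\ge e^{-Ct}$ by \eqref{eq:S}. For type (E), convexity gives
\[
\log\frac{M_D(t)}{M_D(\delta)}\le\frac{\log(t/\delta)}{\log2}\,\log\frac{M_D(2t)}{M_D(t)}\le Ct\log(et).
\]
Lemma \ref{lem:prop} at scale $\delta$ yields $S(\delta)\ge e^{-Ct\log(et)}$, and \eqref{eq:S} yields $\eps\ge e^{-Ct\log(et)}$. In both cases $T\le Ct$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Suppose that $6h$ is at most the $\rho$-diameter of $\Omega$. For each $x\in\Omega$, connectedness provides $y$ with $\rho(x,y)=3h$. The balls $B(x,h)$ and $B(y,h)$ are disjoint subsets of $B(x,4h)$. Hence
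\begin{equation}\label{eq:reverse}
V(4h)\ge2V(h).
\end{equation}
Together with \eqref{eq:int}, this shows that $0<h_n\le Cn^{-1/\kappa}$. By definition, $V(h_n/2)<1/n\le V(2h_n)$. Let $n$ be large. Applying \eqref{eq:reverse} a fixed number of times, we see that Theorem \ref{th:design}(i) applies with $t=\lfloor c/h_n\rfloor$, and that Theorem \ref{th:design}(ii) applies with $t=\lceil C/h_n\rceil$.

By Lemma \ref{lem:degree}(b), every equal-weight rule has $T\le C/h_n$. Theorem \ref{th:law}(ii) then proves part (ii).

By Lemma \ref{lem:degree}(a), some equal-weight rule with $n$ points has $T\ge c/h_n$. Since $T(\eps)$ decreases in $\eps$, every optimal equal-weight rule has $T\asymp1/h_n$. By \eqref{eq:T}, this gives the stated order of $\log(1/\eps)$. An optimal rule is stationary, so Theorem \ref{th:law}(ii) gives $e_n(P;C^s)\asymp h_n^s$. Moreover, $h_n=O(n^{-1/d})$ holds if and only if $V(h)\ge ch^d$ on $(0,1]$. This proves part (i).

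For part (iii), Tchakaloff's theorem \cite{BT} provides a convex rule that is exact on $\Pi_t$ and has at most $\dim\Pi_t$ points, all in the support of $P$. Take $t\asymp n^{1/d}$ with $\dim\Pi_t\le n$. By Lemma \ref{lem:degree}(a), an optimal convex rule has $T\ge cn^{1/d}$. Now apply Theorem \ref{th:law}(i) and \eqref{eq:trivial}.
\end{proof}

\section{Proofs of Corollary \ref{cor} and Remark \ref{rem:rate}(a)}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor}]
Assumption \ref{as:P} is clear. Lemma \ref{lem:geom}(a) gives Assumption \ref{as:doubling}, and also $V(h)\ge ch^{2d}$ for $h\le1$.

Let $x\in\Omega$ be farthest from the origin, and take $\omega=x/|x|$. Then $\ell_\omega(x)=0$, so $B(x,h)$ lies in a cap of height $h^2$ of the Euclidean ball of radius $|x|$. Hence $V(h)\le Ch^{d+1}$.

If $\Omega$ is a polytope, take a vertex $x$ and linearly independent outer normals $\omega_1,\dots,\omega_d$ of facets through $x$. On $B(x,h)$ we have $0\le\ell_{\omega_j}\le h^2$ for all $j$. Hence $V(h)\le Ch^{2d}$.

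If $\Omega$ has $C^2$ boundary, each $x\in\Omega$ lies in a Euclidean ball $\Omega'\subset\Omega$ of fixed radius. On $\Omega'$, the metric of $\Omega$ is at most that of $\Omega'$, because the functions $\ell_\omega$ for $\Omega$ exceed those for $\Omega'$ by nonnegative constants. So it suffices to prove $\vol B(x,h)\ge ch^{d+1}$ for the unit ball. The uniform distribution on this ball is the projection of the uniform distribution on the unit sphere of $\R^{d+2}$. For any lift $\tilde x$ of $x$ to the sphere, $\ell_\omega(x)=|\tilde x-(\omega,0,0)|^2/2$. Thus $\rho(x,y)\le|\tilde x-\tilde y|$, and $B(x,h)$ contains the projection of a spherical cap of radius $h$. Hence $V(h)\ge ch^{d+1}$.

The rates now follow from Theorem \ref{th:rate}(i). On an interval we have $T\asymp1/h_n\asymp\sqrt n$, and Theorem \ref{th:law}(iii) gives the number of distinct points.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:rate}(a)]
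Normalize so that $\Omega\subset[-\frac12,\frac12]^d$, and take $\X=[-1,1]^d$. Suppose that an equal-weight rule has a point $y\notin\X$, say with $|y_1|>1$. Put $J:=\lceil\log2n\rceil$, $b:=\min\{\delta/(4J),1/|y_1|\}$, and
\[
g(x):=\Big(\frac{\sin bx_1}{\sin by_1}\Big)^{2J}\prod_{j=1}^d\Big(\frac{\sin(\delta(x_j-y_j)/4)}{\delta(x_j-y_j)/4}\Big)^2 .
\]
Then $g\ge0$ and $g(y)=1$. Since $|\sin by_1|\ge0.84\,b|y_1|$, we have $g\le0.6^{2J}\le1/(2n)$ on $\Omega$ and $\|g\|_{L_2}\le(CJ)^{2J}$. The Fourier transform of $g$ is supported in $[-\delta,\delta]^d$. The first identity in \eqref{eq:fourier} holds for arbitrary points, so the Cauchy--Schwarz inequality gives
\[
\frac1{2n}\le P_ng-Pg\le C\|g\|_{L_2}\,\eps .
\]
Thus $\eps\ge\exp(-C\log n\log\log n)$. On the other hand, the optimal rule in $\X$ has $\eps\le\exp(-cn^{1/\kappa})$, by Theorem \ref{th:rate}(i) and $h_n\le Cn^{-1/\kappa}$. For large $n$, the minimizers over $(\R^d)^n$ are therefore exactly the minimizers over $\X^n$.
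\end{proof}

\end{document}
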